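# Online Optimization with Side Information via Black-Box Compression: The Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest regret that an online learner can obtain from a binary universal compressor is determined, when only the compressor's redundancy $\rho$ with respect to a hidden state sequence is known. For every bounded game with finitely many outcomes, the regret per round is given exactly by a single-letter formula. For online linear optimization over the unit ball of any finite-dimensional norm, with $\rho$ above a norm-dependent multiple of $\log T$, the regret is given up to universal constants by how well the reward factors approximately through a Hilbert space. Polynomially many queries to the compressor attain this regret, and $e^{0.9\rho}$ queries improve it by at most a constant factor. Consequently, the rate $\sqrt{\rho T}$ is available exactly for nearly Euclidean norms. On the $\ell_1$ ball the regret can remain linear until the number of queries approaches that of exhaustive search.

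## 1 INTRODUCTION

This paper studies online linear optimization (OLO) with side information. Let $X$ be $\mathbb R^d$ with a norm, and let $\mathbb B$ and $\mathbb B^*$ be its unit ball and dual unit ball. In round $t$, a learner plays $w_t\in\mathbb B$, observes $g_t\in\mathbb B^*$, and earns $\langle g_t,w_t\rangle$. Each round has a state $h_t$, and the competitor may choose a separate action for each state:

$$
\mathsf{Reg}=\max_{u_1,\dots,u_S\in\mathbb B}\sum_{t=1}^T\langle g_t,u_{h_t}-w_t\rangle .
$$

The useful state sequence is usually unknown. For example, $h_t$ may be the current leaf of the context tree that is best in hindsight.

Universal compression handles unknown state sequences well. Ryu, Bhatt, and Kim (2022) brought this ability to OLO in Hilbert spaces. Starting from the coin betting reduction of Orabona and Pál (2016), they built vector versions of three compressors: the per-state Krichevsky–Trofimov estimator, its mixtures, and context tree weighting (CTW). For competitors in the unit ball, a redundancy of $\rho$ becomes a regret of about $\sqrt{\rho T}$ in each case. Their constructions use both the formula of the compressor and the inner product.

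This raises a general question. **What regret does a redundancy guarantee alone buy, and how does the answer depend on the geometry?** We give the learner oracle access to an arbitrary binary compressor whose redundancy for $h$ is at most $\rho$, and prove the following.

1. **An exact formula (Section 3.1).** In every bounded game with finitely many outcomes, the optimal regret per round at redundancy $rT$ converges to an explicit quantity $\Delta(r)$. A bounded number of copies of the compressor approaches it. No subexponential number of queries does better.

2. **A characterization for every norm (Section 3.2).** For OLO, once $\rho$ exceeds a norm-dependent multiple of $\log T$, the optimal regret has order $T\kappa_X(\sqrt{\rho/T})$. Here $\kappa_X$ measures approximate factorization through a Hilbert space. For $\ell_p^d$ and Schatten norms this order is
$$
\sqrt{\rho T}\,\min\{d,\,T/\rho\}^{|1/p-1/2|}.
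$$

3. **A threshold at $e^\rho$ queries (Section 3.3).** The lower bound holds for $e^{(1-2\eta)\rho}$ queries, for every fixed $\eta\in(0,1/2)$. With $2Te^\rho$ queries, the learner nearly matches a per-state algorithm that is told $h$.

The lower bounds rest on one construction. The compressor imitates a decoy model and reveals what it knows about $h$ only when its redundancy guarantee forces it to. Related work and the main proofs are in the appendices.

**Notation.** We write $c^t=(c_1,\dots,c_t)$. Entropy $\operatorname{Ent}$, mutual information $I$, and the binary entropy function $\operatorname{ent}$ are in nats. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

## 2 PRELIMINARIES

### 2.1 Compression with Side Information and Coin Betting

A *compressor* is a probability distribution $q$ on $\{\pm1\}^T$, and $q(c^t)$ is the probability of the prefix $c^t$. A compressor that reads causal side information has this form once the side information sequence is fixed.

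For $\theta\in[0,1]^S$, let $p_\theta(+1\mid s)=\theta_s=1-p_\theta(-1\mid s)$. For $h\in[S]^T$, define

$$
\mathsf{ML}_h(c^t)=\max_\theta\prod_{i\le t}p_\theta(c_i\mid h_i),
\qquad
\mathsf{red}(q,h)=\max_{c\in\{\pm1\}^T}\ln\frac{\mathsf{ML}_h(c)}{q(c)} .
$$

For example, CTW has redundancy $O(k\ln T)$ for the state sequence of every $k$-leaf tree within its depth limit (Willems et al., 1995).

A compressor is also a gambler. On input $c$, it bets $b_t=2q(+1\mid c^{t-1})-1$, and its final wealth is $\prod_t(1+b_tc_t)=2^Tq(c)$.

**Lemma 2.1.** *Suppose that $\mathsf{red}(q,h)\le\rho$ and $\tau=\sqrt{\rho/T}\le1/2$. For all $c\in\{\pm1\}^T$ and $x\in[-1,1]^S$,*

$$
\sum_t c_t\,(x_{h_t}-b_t/\tau)\le2\tau T .
$$

*Proof.* We have
$$
\sum_tc_tb_t\ge\sum_t\ln(1+c_tb_t)\ge\sum_t\ln(1+\tau c_tx_{h_t})-\rho\ge\tau\sum_tc_tx_{h_t}-\tau^2T-\rho .
$$
Divide by $\tau$. ∎

### 2.2 Black-Box Learners

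A *game* is a reward function $f:\mathcal W\times\mathcal Y\to[-1,1]$. OLO is the game with $\mathcal W=\mathbb B$, $\mathcal Y=\mathbb B^*$, and $f(w,g)=\langle g,w\rangle$.

An *instance* is a triple $(q,h,y^T)$, fixed in advance, with $\mathsf{red}(q,h)\le\rho$. The number of states is unrestricted. The learner knows the game, $T$, and $\rho$. It observes $y_t$ after playing $w_t$, and it never observes $h$.

The learner may make at most $N$ *queries*. A query returns the exact value $q(c)$ for a string $c$ of any length up to $T$. Randomization, computation, and memory are unrestricted. Define

$$
\mathsf{Reg}^*(T,\rho,N)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\Big[\sup_{(u_s)}\sum_tf(u_{h_t},y_t)-\sum_tf(w_t,y_t)\Big].
$$

All algorithms below are causal: in round $t$ they query only strings of length at most $t$. They therefore apply when the compressor reads contexts such as quantized past gradients. The lower bounds allow noncausal queries as well.

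## 3 MAIN RESULTS

### 3.1 General Games via Layers of Compressors

Let $P$ be a finitely supported law of a triple $(H,Z,Y)$ with $Y\in\mathcal Y$. Think of $H$ as the hidden state and of $Z$ as everything the compressor discloses. The value of observing $Z$ is

$$
\mathsf{val}(Z)=\mathbb E\,\sup_{w}\mathbb E[f(w,Y)\mid Z],
$$

and $\mathsf{val}(H)$ is defined in the same way. The *compression advantage* of $H$ over $Z$ is

$$
\mathsf{adv}(P)=\max_C\ \big[\operatorname{Ent}(C\mid Z)-\operatorname{Ent}(C\mid H)\big].
$$

The maximum is over bits $C$ generated from $(Z,Y)$ by an arbitrary channel, so that $H-(Z,Y)-C$ is a Markov chain. Define

$$
\Delta(r)=\sup\{\mathsf{val}(H)-\mathsf{val}(Z):\ \mathsf{adv}(P)\le r\}.
$$

**Theorem 3.1.** *Let $\mathcal Y$ be finite and $r>0$. If $N_T/T\to\infty$ and $(\ln N_T)/T\to0$, then*

$$
\lim_{T\to\infty}\frac1T\,\mathsf{Reg}^*(T,rT,N_T)=\Delta(r).
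$$

The algorithm arranges copies of the compressor in layers. Each layer compresses bits formed from the outcome and the predictions of earlier layers. Some layer must add almost no information about the outcome. At that layer, the redundancy guarantee becomes the constraint $\mathsf{adv}\le r$, up to a small error.

**Example 3.1 (One coin).** Let $\mathcal W=[-1,1]$, $\mathcal Y=\{\pm1\}$, and $f(w,y)=wy$. For $r\le\ln2$, the value $\Delta(r)$ is the solution $x\in[0,1]$ of

$$
\ln2-\operatorname{ent}\Big(\frac{1-x}{2}\Big)=r .
$$

This value is attained when $Z$ is constant, $Y$ is fair, and $H$ is $Y$ passed through a binary symmetric channel. For the upper bound, put $\mu=\mathbb E[Y\mid Z]$. Form $C$ by flipping the likelier value of $Y$ with probability $|\mu|/(1+|\mu|)$. Then $C$ is fair given $Z$, and $2\Pr(C\ne Y)=\mathsf{val}(Z)$. The best sign rule $w(H)$ therefore has $\mathbb E[Cw(H)]\ge\mathsf{val}(H)-\mathsf{val}(Z)$, and Fano's inequality gives the claim.

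### 3.2 OLO via Approximate Hilbert Factorization

For $U\subseteq\mathbb B$, $F\subseteq\mathbb B^*$, and $\tau\in(0,1]$, let

$$
\kappa_{U,F}(\tau)=\inf\,(\varepsilon+\tau\gamma).
$$

The infimum is over all maps $\phi$ on $U$ and $\psi$ on $F$, with values in a common Hilbert space, such that

$$
\|\phi(u)\|\le\gamma,\qquad\|\psi(g)\|\le1,\qquad|\langle g,u\rangle-\langle\psi(g),\phi(u)\rangle|\le\varepsilon .
$$

The maps need not be linear. Write $\kappa_X=\kappa_{\mathbb B,\mathbb B^*}$, and note that $\tau\le\kappa_X(\tau)\le1$.

**Theorem 3.2.** *Let $X$ be any $d$-dimensional normed space, let $1\le\rho\le T$, and put $\tau=\sqrt{\rho/T}$.*

*(a) If $N\ge18\,dT^2/\rho$, then*
$$
\mathsf{Reg}^*(T,\rho,N)\le48\,T\kappa_X(\tau).
$$

*(b) Let $0<\eta<1/2$. If $N\le e^{(1-2\eta)\rho}$ and $\eta\rho\ge28\cdot5^d\ln(T+1)$, then*
$$
\mathsf{Reg}^*(T,\rho,N)\ge\frac\eta9\,T\kappa_X(\tau).
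$$

The first consequence identifies the role of the inner product. Let $\operatorname{dist}(X)$ be the Banach–Mazur distance from $X$ to Euclidean space. It is the least $c$ for which some Euclidean norm $|\cdot|$ satisfies $\|x\|\le|x|\le c\|x\|$ for all $x$.

**Corollary 3.3.** *We have $\sup_\tau\kappa_X(\tau)/\tau=\lim_{\tau\to0}\kappa_X(\tau)/\tau=\operatorname{dist}(X)$. Hence, under the conditions of Theorem 3.2 and for sufficiently small $\rho/T$,*

$$
\frac\eta{10}\operatorname{dist}(X)\le\frac{\mathsf{Reg}^*(T,\rho,N)}{\sqrt{\rho T}}\le48\operatorname{dist}(X).
$$

Thus a family of norms admits black-box regret $O(\sqrt{\rho T})$, with a uniform constant and polynomially many queries, if and only if it is uniformly isomorphic to Hilbert spaces.

For the classical norms, $\kappa_X$ can be computed at every scale, and the factor $5^d$ is unnecessary.

**Corollary 3.4.** *Let $X$ be $\ell_p^d$ or the space of $d\times d$ matrices with the Schatten $p$-norm, where $1\le p\le\infty$. Put $a=|1/p-1/2|$ and $m=\min\{d,T/\rho\}$. Then*

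$$
2^{-1/2}\,\tau m^a\le\kappa_X(\tau)\le2\,\tau m^a .
$$

*If $18\dim(X)\,T^2/\rho\le N\le e^{(1-2\eta)\rho}$ and $\eta\rho\ge28\,m\ln(T+1)$, then*

$$
\frac\eta3\,m^a\sqrt{\rho T}\ \le\ \mathsf{Reg}^*(T,\rho,N)\ \le\ 96\,m^a\sqrt{\rho T}.
$$

**Remark 3.1 (Unknown redundancy).** Run the algorithm of Theorem 3.2(a) for dyadic values of $\rho$, and combine the runs by exponential weights. This costs a constant factor and an additive $O(\sqrt{T\ln\ln T})$. The guarantee then holds for every $h$ with its own redundancy $\mathsf{red}(q,h)$.

### 3.3 OLO via Exhaustive Search

The exponent in Theorem 3.2(b) cannot be increased past $\rho$ in general.

**Proposition 3.5.** *Let $\rho\ge1$. Suppose that a deterministic OLO algorithm has static regret at most $R(n)$ after $n$ rounds, for every $n$. Then a causal learner with $2Te^\rho$ queries has regret at most*

$$
\sum_sR(T_s)+\sqrt{2\rho T\lceil\log_22\rho\rceil}.
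$$

*Here $T_s$ is the number of rounds in state $s$, and the sum is over the at most $2\rho$ states that occur.*

**Example 3.2 (Expert advice).** OLO on the $\ell_1^d$ ball is prediction with $d$ experts and their negations, so $R(n)=O(\sqrt{n\ln2d})$. Take $d=T^{1/3}$ and $\rho=T^{2/3}$. For large $T$, the results above give the following.

| Geometry | Number of queries | Optimal regret |
|---|---|---|
| $\ell_2^d$ | from $T^2$ to $e^{0.9\rho}$ | $\Theta(T^{5/6})$ |
| $\ell_1^d$ | from $T^2$ to $e^{0.9\rho}$ | $\Theta(T)$ |
| $\ell_1^d$ | $2Te^\rho$ | $O(T^{5/6}\sqrt{\ln T})$ |

In the second row, the redundancy is sublinear and the compressor contains enough information for sublinear regret. The learner cannot extract it.

## 4 CONCLUDING REMARKS

The value of a redundancy guarantee is $\Delta$ in a general game and, up to constants, $\kappa_X$ in OLO. In Hilbert spaces, the rate $\sqrt{\rho T}$ follows from the guarantee alone. Far from Euclidean geometry, attaining it requires exponentially many queries or further knowledge of the compressor.

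The lower bounds are oracle lower bounds. They do not restrict algorithms that use the internal structure of a particular compressor. The upper bounds count queries rather than running time, and the number of copies in Theorem 3.1 grows very quickly with the accuracy. The optimal regret for $\rho$ below the thresholds of Section 3.2 remains open, although Proposition B.2 gives lower bounds in that range.

## A RELATED WORK

**Compression and sequential decisions.** Feder et al. (1992) and Merhav and Feder (1993) derive decision rules from Lempel–Ziv parsing. The curve in Example 3.1 is the Fano curve that also appears in their comparison of compressibility and predictability. These works, like Ryu et al. (2022), use specific compressors. We know of no earlier characterization for arbitrary compressors, or of a matching query lower bound.

**Reductions.** Cutkosky and Orabona (2018) reduce parameter-free OLO to a scalar learner together with a learner on the unit ball. Jacobsen et al. (2025) handle changing competitors through a known feature map. In our model, all information about the competitor's structure must come from the scalar oracle. Statistical reductions to binary prediction and regression are surveyed by Beygelzimer et al. (2016). Theorem 3.2(a) combines known tools: coin betting, Grothendieck's inequality, and the constraint-set reduction of Cutkosky and Orabona. The main new contributions are Theorem 3.1 and the converse showing that this combination is optimal in every norm.

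**Factorization norms and statistical queries.** Approximate factorization norms and their duals are used in communication complexity (Linial and Shraibman, 2009) and local privacy (Edmonds et al., 2020). Answering queries from a reference model is standard in statistical query lower bounds. Feldman et al. (2017) and Li et al. (2019) study mean estimation in general norms in that model. There, $\ell_p$ and Schatten norms behave differently, whereas here they behave alike.

**Information-theoretic tools.** The layering argument is an entropy increment argument of the kind used by Tao (2006). Treating forecasts as side information follows Foster and Hart (2023); see also Farina and Perdomo (2026) for oracle reductions to multicalibration. If $C$ could depend only on $Y$, the condition $\mathsf{adv}=0$ would be the "less noisy" comparison of Körner and Marton (1977) at a fixed input law.

## B DEFERRED TECHNICAL MATERIALS

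### B.1 Hiding the States behind a Decoy

Let $(h_t,z_t,y_t)_{t\le T}$ be i.i.d. from a finitely supported law $P$ with at most $S$ values of $H$. A *decoy* is a compressor $q_0$ that depends only on $z^T$. Put $\lambda=\rho-S\ln(T+1)$, and call a string $c$ *revealing* if

$$
\mathsf{ML}_h(c)>e^\lambda q_0(c).
$$

**Lemma B.1.** *Suppose that $\lambda\ge0$. Suppose also that for each $t\le T$, every length-$t$ string that is a function of $(z^T,y^T)$ is revealing with probability at most $\pi$. Then*

$$
\mathsf{Reg}^*(T,\rho,N)\ge T\big(\mathsf{val}(H)-\mathsf{val}(Z)\big)-4NT^2\pi .
$$

*Proof.* Define $q$ sequentially. On input $c$, let $t\in\{0,\dots,T-1\}$ be the first index at which one of the two one-symbol extensions of $c^t$ is revealing. Predict the first $t$ symbols with $q_0$. Predict the rest with a fresh Laplace estimator for each state of $h$. If there is no such index, use $q_0$ throughout and put $t=T$.

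The prefix $c^t$ is not revealing. Maximum likelihood is submultiplicative under concatenation, so Lemma B.3(i) gives

$$
\mathsf{ML}_h(c)\le e^\lambda(T+1)^Sq(c)=e^\rho q(c).
$$

Thus $(q,h,y^T)$ is always a valid instance.

Fix the learner's random seed, and run it with the oracle $q_0$. Its action $w_t$ is a function of $(z^T,y^{t-1})$, so its expected reward is at most $T\,\mathsf{val}(Z)$.

Pad each query of this run to length $T$, and list both extensions of each proper prefix. This gives at most $2NT$ strings, each of fixed length and determined by $(z^T,y^T)$. If none is revealing, then $q$ and $q_0$ give identical answers and the two runs coincide. The expected reward with the oracle $q$ is therefore at most $T\,\mathsf{val}(Z)+2T\cdot2NT\pi$.

The best competitor earns at least $T\,\mathsf{val}(H)$ in expectation. Average over the seed, and bound the worst instance by the average one. ∎

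### B.2 Proof of Theorem 3.1

**Concavity.** Mix two laws, and append the label of the chosen component to both $H$ and $Z$. Both values and $\mathsf{adv}$ become the corresponding averages, because the channel defining $C$ may depend on the label. Hence $\Delta$ is concave. It is also bounded and nondecreasing, so it is continuous on $(0,\infty)$.

**Converse.** Fix $0<r'<r$ and a law $P$ with $\mathsf{adv}(P)\le r'$. Let $q_0$ run a Laplace estimator for each value of $z$. For any string $c^t$,

$$
\ln\frac{\mathsf{ML}_h(c^t)}{q_0(c^t)}\le t\big[\widehat{\operatorname{Ent}}(C\mid Z)-\widehat{\operatorname{Ent}}(C\mid H)\big]+O(\ln T),
\tag{B.1}
$$

where hats refer to the empirical law of $(h_i,z_i,y_i,c_i)_{i\le t}$. Here $\lambda=rT-O(\ln T)$. The bracket is at most $\ln2$, so for large $T$ no string of length $t\le r'T$ is revealing.

Now let $t>r'T$, and let $c^t$ be a function of $(z^T,y^T)$. Given $(z^T,y^T)$, the string is fixed and the $h_i$ are independent with laws $P(\cdot\mid z_i,y_i)$. Apply Hoeffding's inequality first to the counts of $(z,y)$, and then conditionally to the counts of $(h,z,y,c)$. For each fixed $\zeta>0$, with probability $1-e^{-\Omega(T)}$ the empirical law is within $\zeta$ of

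$$
P_{HZY}\cdot\widehat P_{C\mid ZY}.
$$

The probability bound is uniform in $t$ and in the function defining $c^t$.

Under the displayed law, the entropy difference is at most $r'$. By uniform continuity of entropy on fixed alphabets, a small $\zeta$ makes the bracket in (B.1) at most $(r+r')/2$. Lemma B.1 thus applies with $\pi=e^{-\Omega(T)}$, and $N_TT^2\pi\to0$. Taking the supremum over $P$ and letting $r'\uparrow r$ proves the lower bound.

**The algorithm.** Fix $\delta\in(0,1/2)$ and an integer $L>\delta^{-1}\ln|\mathcal Y|$. Choose a finite grid $\mathcal P\subset(0,1)$ such that every $p\in[0,1]$ has a rounding $[p]\in\mathcal P$ with

$$
[p]\ge e^{-\delta}p,\qquad1-[p]\ge e^{-\delta}(1-p).
\tag{B.2}
$$

Such a grid exists because these conditions define an interval of length $1-e^{-\delta}$. They imply $|[p]-p|\le\delta$.

Let $\mathcal Z_0$ be a singleton. For $\ell=0,\dots,L-1$, layer $\ell$ has one copy of the compressor for each map $\chi:\mathcal Z_\ell\times\mathcal Y\to\mathcal P$. An element of $\mathcal Z_{\ell+1}$ consists of an element of $\mathcal Z_\ell$ and one grid point for each copy in layer $\ell$. Each copy keeps its own bit string. Round $t$ proceeds as follows.

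1. Every copy reports the probability under $q$ that its next bit is $+1$. Let $z_{\ell,t}\in\mathcal Z_\ell$ collect the rounded reports of the layers below $\ell$.
2. Choose $w_t$ by exponential weights, with a separate instance for each value of $z_{L,t}$. The experts are finitely many actions whose reward vectors form a $\delta$-net of $\{f(w,\cdot)\}$.
3. After $y_t$ arrives, copy $(\ell,\chi)$ uses fresh coins to append a bit that equals $+1$ with probability $\chi(z_{\ell,t},y_t)$.

The number of copies does not depend on $T$, so the learner makes $O_\delta(T)$ queries.

**Analysis.** Fix an instance. For each realization of the coins, let $(H,Z_0,\dots,Z_L,Y)$ have the empirical law of the $T$ rounds. All entropies and values below refer to this random law. Put $J_\ell=I(Y;Z_{\ell+1}\mid Z_\ell)$. The chain rule gives $\sum_\ell J_\ell\le\ln|\mathcal Y|$, so some fixed $\ell$ has $\mathbb EJ_\ell\le\delta$.

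Let $\mathbb E_\ell$ denote expectation given all coins of the layers below $\ell$. This conditioning fixes the law $\widehat P_\ell$ of $(H,Z_\ell,Y)$, and it leaves the coins of layer $\ell$ independent. Consider copy $(\ell,\chi)$, and let $\Lambda=-\ln q(c^T)$ be its code length. Extend the empirical law by a bit $C$ generated from $(Z_\ell,Y)$ through $\chi$.

Apply the redundancy guarantee with $\theta_s=\Pr(C=+1\mid H=s)$, which the conditioning fixes. This gives

$$
\mathbb E_\ell\Lambda/T\le\operatorname{Ent}(C\mid H)+r .
$$

On the other hand, each report precedes the bit it predicts. So $\mathbb E_\ell\Lambda$ is the expected sum of the cross-entropies between $\chi(z_{\ell,t},y_t)$ and the reports. By (B.2), rounding a report increases its cross-entropy by at most $\delta$. The rounded report is a function of $Z_{\ell+1}$, so

$$
\mathbb E_\ell\Lambda/T\ge\mathbb E_\ell\operatorname{Ent}(C\mid Z_{\ell+1})-\delta\ge\operatorname{Ent}(C\mid Z_\ell)-\mathbb E_\ell J_\ell-\delta .
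$$

The last step is data processing, conditionally on $Z_\ell$.

Rounding an arbitrary channel to the grid changes each conditional entropy of $C$ by at most $\operatorname{ent}(\delta)$, whatever the alphabet sizes. The two bounds therefore give

$$
\mathsf{adv}(\widehat P_\ell)\le r+\delta+2\operatorname{ent}(\delta)+\mathbb E_\ell J_\ell .
$$

Since $\mathsf{val}(Z_L)\ge\mathsf{val}(Z_\ell)$, Jensen's inequality yields

$$
\mathbb E[\mathsf{val}(H)-\mathsf{val}(Z_L)]\le\Delta\big(r+2\delta+2\operatorname{ent}(\delta)\big).
$$

The best competitor earns $T\,\mathsf{val}(H)$. By the standard bound for exponential weights, Step 2 earns at least $T\,\mathbb E\,\mathsf{val}(Z_L)-\delta T-O_\delta(\sqrt T)$ in expectation. Let $T\to\infty$ and then $\delta\to0$. ∎

### B.3 Proof of Theorem 3.2

For a matrix $A$, let $\gamma_2(A)$ be the least $\gamma$ such that $A_{ug}=\langle\phi(u),\psi(g)\rangle$ with $\|\phi(u)\|\le\gamma$ and $\|\psi(g)\|\le1$. This is a norm. For finite $U,F$ and $M_{ug}=\langle g,u\rangle$,

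$$
\kappa_{U,F}(\tau)=\min_A\ \|M-A\|_\infty+\tau\gamma_2(A).
\tag{B.3}
$$

By volume comparison, $\mathbb B$ and $\mathbb B^*$ have $1/2$-nets $U_0$ and $F_0$ of size at most $5^d$. Iterating $\mathbb B\subseteq U_0+\frac12\mathbb B$ gives $\mathbb B\subseteq2\operatorname{conv}U_0$, and likewise $\mathbb B^*\subseteq2\operatorname{conv}F_0$. Extending a factorization by convex combinations shows that

$$
\kappa_{U_0,F_0}\le\kappa_X\le4\kappa_{U_0,F_0}.
\tag{B.4}
$$

#### B.3.1 The upper bound

If $\tau>1/2$, playing zero suffices, so assume $\tau\le1/2$.

**Coding the game.** Take a minimizer $A$ in (B.3) for $(U_0,F_0)$, and put $\varepsilon=\|M-A\|_\infty$ and $\gamma=\gamma_2(A)$. By Lemma B.3(ii), $A_{ug}=2\gamma\,\mathbb E[\sigma(u)\sigma'(g)]$ for a random pair of sign vectors.

Draw $n=\lceil8d/\tau^2\rceil$ independent pairs $(\sigma_j,\sigma_j')$. Since $2\cdot25^de^{-n\tau^2/2}<1$, Hoeffding's inequality gives a realization whose averages are within $\tau$ of their expectations at every entry. Fix this realization. For $x,x'\in\mathbb R^n$, write $x\cdot x'=\frac1n\sum_jx_jx_j'$.

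Whenever $w=2\sum_i\mu_iu_i\in\mathbb B$, with $u_i\in U_0$ and $\mu$ a probability vector, call $x=(\sum_i\mu_i\sigma_j(u_i))_j$ a *code* of $w$. Every $w\in\mathbb B$ has a code, and the set $\mathcal C\subseteq[-1,1]^n$ of all codes is compact and convex. In the same way, use $F_0$ and the $\sigma'_j$ to assign a code $\beta(g)\in[-1,1]^n$ to each $g\in\mathbb B^*$. Then

$$
|\langle g,w\rangle-8\gamma\,\beta(g)\cdot x|\le4\varepsilon+8\gamma\tau .
\tag{B.5}
$$

**The algorithm.** Run $n$ copies of the compressor. In round $t$, let $v_t\in\mathbb R^n$ be their bets divided by $\tau$. Choose $x_t\in\mathcal C$ to minimize $\frac1n\|x-v_t\|_1$, let $D_t$ be the minimum, and play an action $w_t$ with code $x_t$. By the minimax theorem, there is $\zeta_t\in[-1,1]^n$ such that

$$
D_t\le\zeta_t\cdot(x-v_t)\qquad\text{for all }x\in\mathcal C.
$$

After seeing $g_t$, feed the copies a random sign vector $c_t$ with conditional mean $(\beta(g_t)+\zeta_t)/2$. This uses at most $2nT\le18dT^2/\rho$ queries.

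**Analysis.** Let $x^{(s)}$ be a code of the best competitor's action $u_s$. It is determined by the instance. We have

$$
\beta(g_t)\cdot(x^{(h_t)}-x_t)\le\beta(g_t)\cdot(x^{(h_t)}-v_t)+D_t\le(\beta(g_t)+\zeta_t)\cdot(x^{(h_t)}-v_t).
$$

Apply (B.5) twice, and then apply Lemma 2.1 to each copy:

$$
\mathbb E\,\mathsf{Reg}\le(8\varepsilon+16\gamma\tau)T+16\gamma\,\mathbb E\sum_tc_t\cdot(x^{(h_t)}-v_t)\le(8\varepsilon+48\gamma\tau)T .
$$

By (B.4), this is at most $48T\kappa_X(\tau)$. ∎

#### B.3.2 The lower bound

**Proposition B.2.** *Let $U=-U\subseteq\mathbb B$ have $S\ge2$ elements, let $F\subseteq\mathbb B^*$ be finite, and let $0<\eta<1/2$. If $N\le e^{(1-2\eta)\rho}$ and $\eta\rho\ge14S\ln(T+1)$, then*

$$
\mathsf{Reg}^*(T,\rho,N)\ge\frac\eta2\,T\kappa_{U,F}(\tau)-\frac14 .
$$

To deduce Theorem 3.2(b), take $U=U_0\cup(-U_0)$ and $F=F_0$. By (B.4), the regret is at least $\eta T\kappa_X(\tau)/8-1/4$. This is at least $\eta T\kappa_X(\tau)/9$, because $\eta T\kappa_X(\tau)\ge\eta\sqrt{\rho T}\ge\eta\rho\ge18$.

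*Proof.* **Step 1: a dual witness.** Put $\tau'=\eta\tau$. The right side of (B.3) is an infimal convolution of two norms. By duality, there is a matrix $W$ with

$$
\langle W,M\rangle=\kappa_{U,F}(\tau')\ge\eta\,\kappa_{U,F}(\tau),\qquad\|W\|_1\le1,
$$

and with dual $\gamma_2$ norm at most $\tau'$. The last condition says that, for all Hilbert space vectors $(\phi_u)$,

$$
\sum_g\Big\|\sum_uW_{ug}\phi_u\Big\|\le\tau'\max_u\|\phi_u\| .
\tag{B.6}
$$

Replacing $W_{ug}$ by $(W_{ug}-W_{-u,g})/2$ preserves these properties. So we may assume that $W^\top\mathbf 1=0$.

We next use the separation argument of Pietsch (1967). For $x^1,\dots,x^k\in\mathbb R^U$, Minkowski's inequality and (B.6) give

$$
\sum_i\|W^\top x^i\|_1^2\le\tau'^2\max_u\sum_ix^i(u)^2 .
$$

Hence the convex cone of vectors $u\mapsto\sum_i\big(\tau'^2x^i(u)^2-\|W^\top x^i\|_1^2\big)$ misses the open negative orthant. A separating hyperplane gives a probability vector $\alpha$ on $U$ with $\|W^\top x\|_1^2\le\tau'^2\,\mathbb E_\alpha x^2$ for all $x$. Centering $x$ gives

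$$
\|W^\top x\|_1\le\tau'\sqrt{\operatorname{Var}_\alpha x}.
\tag{B.7}
$$

**Step 2: the source.** Draw $(H,Z,\xi)\in U\times F\times\{\pm1\}$ in two stages.

- First choose $(u,g,\operatorname{sgn}W_{ug})$ with probability $|W_{ug}|$. With the remaining probability, choose a fixed pair and a fair sign.
- Then, with probability $1/2$, keep $Z$ but replace $H$ and $\xi$ by an independent draw from $\alpha$ and an independent fair sign.

Put $Y=\xi Z$. For every $x\in\mathbb R^U$ and $z\in F$,

$$
\mathbb E\big[\xi\,x(H)\,\mathbf 1\{Z=z\}\big]=\tfrac12(W^\top x)_z .
\tag{B.8}
$$

Taking $x=\mathbf 1$ shows that $\xi$ is fair given $Z$, so $\mathsf{val}(Z)=0$. Playing the action $H$ shows that $\mathsf{val}(H)\ge\frac12\langle W,M\rangle$. The conditional law of $H$ given $Z$ is a mixture with weight $1/2$ on $\alpha$, so

$$
\operatorname{Var}(x(H)\mid Z)\ge\tfrac12\operatorname{Var}_\alpha x .
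\tag{B.9}
$$

**Step 3: a decoy for one parameter.** Fix $\theta\in[0,1]^U$. In this step, $\|\cdot\|$ is the $\ell_{1+\eta}$ norm on $\mathbb R^{\{\pm1\}}$. Define

$$
x_u(c)=p_\theta(c\mid u)^{1/(1+\eta)},\qquad m_z=\mathbb E[x_H\mid Z=z],\qquad o_z=\mathbb E[\xi x_H\mid Z=z].
$$

Each $x_u$ is a unit vector. Since $\xi$ is fair given $Z$, we have $\mathbb E[x_H\mid Z=z,\xi]=m_z+\xi o_z$. In the manner of Shtarkov (1987), take the coordinatewise maximum over $\xi$ and normalize:

$$
n_z=m_z+|o_z|,\qquad q_\theta(c\mid z)=\big(n_z(c)/\|n_z\|\big)^{1+\eta}.
$$

For either value of $c$, with the convention $0/0=0$,

$$
\mathbb E\Big[\Big(\frac{p_\theta(c\mid H)}{q_\theta(c\mid Z)}\Big)^{1/(1+\eta)}\ \Big|\ Z,\xi\Big]\le\|n_Z\| .
\tag{B.10}
$$

Let $s_c^2$ be the variance of $x_u(c)$ for $u\sim\alpha$. Lemma B.3(iii), the inequality $\|\cdot\|\ge\|\cdot\|_2$, and (B.9) give

$$
\|m_z\|^2\le1-\frac\eta2\sum_cs_c^2,\qquad\text{so}\qquad\|m_z\|\le1-\frac\eta4\sum_cs_c^2 .
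$$

By (B.7) and (B.8), $\mathbb E|o_Z(c)|\le\tau's_c/2$. Therefore

$$
\mathbb E\|n_Z\|\le1+\sum_c\Big(\frac{\tau's_c}2-\frac{\eta s_c^2}4\Big)\le1+\frac{\tau'^2}{2\eta}=1+\frac{\eta\rho}{2T}.
\tag{B.11}
$$

**Step 4: the full decoy.** Let $c^t$ be any function of $(z^T,\xi^T)$. Given $(z^T,\xi^T)$, the states are independent, so (B.10) multiplies over the rounds. The resulting bound $\prod_i\|n_{z_i}\|$ does not depend on $c^t$. Taking expectations and using (B.11),

$$
\mathbb E\prod_{i\le t}\Big(\frac{p_\theta(c_i\mid h_i)}{q_\theta(c_i\mid z_i)}\Big)^{1/(1+\eta)}\le e^{\eta\rho/2}.
\tag{B.12}
$$

Let $\Theta$ be the set of parameters whose entries are fractions with denominator at most $T$. It contains a maximum likelihood parameter for every string, and $|\Theta|\le(T+1)^{2S}$. Let $q_0$ be the uniform mixture of the laws $\prod_iq_\theta(\cdot\mid z_i)$ over $\theta\in\Theta$.

If $c^t$ is revealing, then for some $\theta\in\Theta$ the likelihood ratio $\prod_ip_\theta(c_i\mid h_i)/q_\theta(c_i\mid z_i)$ exceeds $e^\lambda/|\Theta|$. By (B.12), Markov's inequality, and a union bound, this has probability at most

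$$
|\Theta|\,\big(|\Theta|e^{-\lambda}\big)^{1/(1+\eta)}e^{\eta\rho/2}\le(T+1)^{5S}e^{-(1-3\eta/2)\rho}=:\pi .
$$

The hypotheses give $\lambda\ge0$ and

$$
4NT^2\pi\le4T^2(T+1)^{5S}e^{-\eta\rho/2}\le4T^2(T+1)^{-2S}\le\tfrac14 .
$$

Lemma B.1 completes the proof. ∎

### B.4 Proof of Corollary 3.3

A linear isomorphism with Euclidean space gives a factorization with $\varepsilon=0$. Hence $\kappa_X(\tau)\le\tau\operatorname{dist}(X)$. The ratio $\kappa_X(\tau)/\tau$ is nonincreasing in $\tau$. Let $c$ be its limit at zero.

Take $\delta$-nets $U$ and $F$ of the two balls. By (B.3), for each $\tau$ some $A$ satisfies $\|M-A\|_\infty\le c\tau$ and $\gamma_2(A)\le c$. Letting $\tau\to0$ gives $\gamma_2(M)\le c$.

We linearize this exact factorization by a classical argument (see Lindenstrauss and Pełczyński, 1968). Project each $\phi(u)$ onto the span of $\psi(F)$. If $\sum_u\mu_uu=0$, then $\sum_u\mu_u\phi(u)$ lies in this span and is orthogonal to it, so it vanishes. Thus $\phi$ extends linearly to $X$, with $\langle g,x\rangle=\langle\psi(g),\phi(x)\rangle$ for $g\in F$. Since $(1-\delta)\mathbb B\subseteq\operatorname{conv}U$,

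$$
(1-\delta)\|x\|\le\max_{g\in F}\langle g,x\rangle\le\|\phi(x)\|\le\frac{c}{1-\delta}\|x\| .
$$

Letting $\delta\to0$ gives $\operatorname{dist}(X)\le c$. The regret bounds follow from Theorem 3.2. ∎

### B.5 Proof of Corollary 3.4

**Upper bound on $\kappa_X$.** Comparison with the Euclidean or Frobenius norm gives $\kappa_X(\tau)\le\tau d^a$. It remains to treat $m=\tau^{-2}$. The definition of $\kappa_X$ is symmetric under duality, and $\ell_p^d$ is the diagonal case of the Schatten norm. For $p=1$, use $\kappa_X\le1=\tau m^a$. So consider the Schatten norm with $1<p\le2$, and let $p'$ be the conjugate exponent.

Take singular value decompositions $u=\sum_is_ix_iy_i^\top$ and $g=\sum_j\bar s_j\bar x_j\bar y_j^\top$, with positive singular values. The kernel $e^{-a|t-t'|}$ is positive semidefinite, so it equals $\langle e(t),e(t')\rangle$ for some unit vectors $e(t)$. Define

$$
\phi(u)=m^a\sum_is_i^{p/2}\,x_i\otimes y_i\otimes e(\ln s_i^p),
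\qquad
\psi(g)=\sum_j\bar s_j^{\,p'/2}\,\bar x_j\otimes\bar y_j\otimes e\big(\ln(m\bar s_j^{\,p'})\big).
$$

Then $\|\phi(u)\|\le m^a$ and $\|\psi(g)\|\le1$.

Consider the coefficient of $\langle x_i,\bar x_j\rangle\langle y_i,\bar y_j\rangle$ in $\langle\phi(u),\psi(g)\rangle$. If $s_i^p\le m\bar s_j^{\,p'}$, it equals $s_i\bar s_j$, as it does in $\langle g,u\rangle$. Otherwise it lies in $[0,s_i\bar s_j]$, and $s_i\bar s_j\le m^{-1/p'}s_i^p$. By Cauchy–Schwarz, the total error is at most

$$
m^{-1/p'}\sum_is_i^p\sum_j|\langle x_i,\bar x_j\rangle\langle y_i,\bar y_j\rangle|\le m^{-1/p'}=\tau m^a .
$$

Thus $\kappa_X(\tau)\le2\tau m^a$.

**Lower bound on $\kappa_X$.** Let $n\in(m/2,m]$ be a power of two, and let $\mathsf H$ be an $n\times n$ Hadamard matrix. Work on the first $n$ coordinates, or on the diagonal in the Schatten case.

- For $p\le2$, let $U=\{\pm e_i\}$, and let $F$ consist of the rows of $n^{a-1/2}\mathsf H$.
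- For $p>2$, let $U$ consist of those rows and their negatives, and let $F=\{e_i\}$.

In both cases $M$ contains $n^{a-1/2}\mathsf H$, up to transposition. Pair an approximate factorization of this submatrix with $\mathsf H$, whose operator norm is $\sqrt n$. This gives

$$
n^{a+3/2}\le\varepsilon n^2+\gamma n^{3/2}.
$$

Since $\sqrt n\le1/\tau$, we obtain $\kappa_{U,F}(\tau)\ge\tau n^a\ge2^{-1/2}\tau m^a$.

Finally, apply Theorem 3.2(a), and apply Proposition B.2 with $S=2n\le2m$. The additive $1/4$ is absorbed because $\eta\sqrt{\rho T}\ge28\ln2$. ∎

### B.6 Proof of Proposition 3.5

Call a string *heavy* if its probability is at least $e^{-\rho}$. Prefixes of heavy strings are heavy, and each length has at most $e^\rho$ heavy strings. So the heavy strings of length $t$ can be listed in round $t$ with $2e^\rho$ queries.

Suppose that $S$ states occur in $h$. Every string that is constant on each state has maximum likelihood $1$ and is therefore heavy. Hence $2^S\le e^\rho$, which gives $S\le2\rho$. Put $k=\lceil\log_22\rho\rceil$. Writing the states in binary gives $k$ heavy strings whose symbols at time $t$ identify $h_t$.

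In round $t$, regard each $k$-tuple of heavy length-$t$ strings as a state sequence, and run the static algorithm separately on its states. Give the tuple the weight

$$
\prod_{i\le k}q(c^{(i)})\cdot\exp(\nu\times\text{its past reward}),
$$

and play the weighted average of the proposed actions.

Extending the strings by one symbol and discarding light ones cannot increase the total weight. By Hoeffding's lemma, the logarithm of the final total weight is therefore at most $\nu$ times the learner's reward plus $\nu^2T/2$. The tuple encoding $h$ survives, with prior weight at least $e^{-k\rho}$. The regret to it is thus at most $k\rho/\nu+\nu T/2$, and its own regret is at most $\sum_sR(T_s)$. Take $\nu=\sqrt{2k\rho/T}$. ∎

### B.7 Technical Lemmas

**Lemma B.3 (Known facts).**

*(i) (Laplace estimator; see Cesa-Bianchi and Lugosi, 2006, Chapter 9.) The Laplace estimator assigns probability $\big((n+1)\binom nk\big)^{-1}$ to a binary string of length $n$ with $k$ ones. This is at least the string's Bernoulli maximum likelihood divided by $n+1$.*

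*(ii) (Grothendieck's inequality in dual form; see Linial and Shraibman, 2009.) If $\gamma_2(A)\le1$, then $A/2$ is a convex combination of rank-one sign matrices.*

*(iii) (Ball et al., 1994.) For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$. Consequently, every bounded random vector $x$ satisfies*

$$
\|\mathbb Ex\|_p^2+(p-1)\,\mathbb E\|x-\mathbb Ex\|_p^2\le\mathbb E\|x\|_p^2 .
$$
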